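# The Price of Over-Trimming in High-Dimensional Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

One can robustly estimate a high-dimensional mean by minimizing the spectral norm of the weighted covariance over weightings that discard at most an $\alpha$-fraction of the data. Every stationary point of this non-convex problem is accurate when $\alpha$ is proportional to the true fraction $\epsilon$ of outliers. In applications, however, $\alpha$ is a conservative guess.

We determine what this guess costs. For $N$ samples from a $d$-dimensional identity covariance Gaussian, fixed small $\epsilon\le\alpha/2$, and $d\ll N\ll d^2/\log d$, the worst-case error of a stationary point is
$$\Theta\Bigg(\sqrt{d/N}+\alpha\sqrt{\ln\Big(1+\frac{\min\{\epsilon\sqrt{N/d},\,\alpha\}}{\alpha^2}\Big)}\Bigg).$$
In particular, the error can grow polynomially with the sample size. The lower bound holds for all stationary points at once. It uses outliers that are centered exactly at the true mean and cause the optimizer to discard good samples selected by the adversary. Adding one convex term to the objective removes the effect.

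## 1 Introduction

Estimators that tolerate adversarial outliers are a basic defense against data poisoning. We study them in the following standard model.

**Definition 1.1 (Strong Contamination Model).** Samples $Z_1,\dots,Z_N$ are drawn independently from $\mathcal N(\mu^\star,I)$ on $\mathbb R^d$. An adversary sees them and changes at most $\epsilon N$ of them. The resulting points $X_1,\dots,X_N$ are called *$\epsilon$-corrupted*.

The first efficient algorithms for estimating $\mu^\star$ from such data appeared in [DKK+16, LRV16]. Cheng, Diakonikolas, Ge and Soltanolkotabi [CDGS20] later showed that gradient descent suffices. They minimize the spectral norm of the weighted covariance, with permission to discard a $2\epsilon$-fraction of the data. For $N=\tilde\Omega(d/\epsilon^2)$, they prove that every stationary point has error $O(\epsilon\sqrt{\log(1/\epsilon)})$.

This formulation has a single tuning parameter, the fraction $\alpha$ that may be discarded. We call it the *budget*. A budget below $\epsilon$ leads to unbounded error, so a user who does not know $\epsilon$ will choose $\alpha$ generously. Existing guarantees then treat the data as if a $\Theta(\alpha)$-fraction were corrupted. One might expect this to be pessimistic, since a larger budget can only lower the minimum and the optimizer need not spend it. This suggests the following question:

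> *When the budget exceeds the true contamination, which of the two determines the error of a stationary point?*

*We show that the error is governed by a third quantity, $\epsilon\sqrt{N/d}$, until this quantity reaches the budget.* Thus a $\sqrt{d/N}$-fraction of the budgeted outliers can do as much damage as all of them.

### 1.1 Overview of Results and Contributions

Let $\mu_w=\sum_iw_iX_i$ and $\Sigma_w=\sum_iw_i(X_i-\mu_w)(X_i-\mu_w)^\top$. The problem of [CDGS20] with budget $\alpha$ is
$$\text{Min }\ f(w)=\|\Sigma_w\|_2\quad\text{subject to}\quad w\in\Delta_{N,\alpha}=\Big\{w:\|w\|_1=1,\ 0\le w_i\le\tfrac1{(1-\alpha)N}\Big\}.\tag{1}$$
Throughout, we write
$$\gamma=\sqrt{\frac dN},\qquad\theta=\Big(\frac{N\ln N}{d^2}\Big)^{2/7},\qquad\Phi_\alpha(x)=\alpha\sqrt{\ln\Big(1+\frac{\min\{x,\alpha\}}{\alpha^2}\Big)}.$$
The function $\Phi_\alpha(x)$ has order $\sqrt x$ for $x\le\alpha^2$ and order $\alpha\sqrt{\ln(1/\alpha)}$ for $x\ge\alpha$. The letter $c_0$ denotes a small universal constant.

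**Theorem 1.2.** *Suppose $\alpha,\gamma\le c_0$, $\epsilon\le\alpha/2$, and $\theta\le c_0\min\{\alpha^2,\epsilon/\gamma\}$. With high probability:*

1. *For every $\epsilon$-corruption, every stationary point $w$ of (1) has $\|\mu_w-\mu^\star\|_2=O(\gamma+\Phi_\alpha(\epsilon/\gamma))$.*
2. *For some $\epsilon$-corruption, every stationary point $w$ of (1) has $\|\mu_w-\mu^\star\|_2=\Omega(\gamma+\Phi_\alpha(\epsilon/\gamma))$.*

The implied constants are universal. For fixed $\epsilon$ and $\alpha$, the theorem covers $d/c_0^2\le N\le c_{\epsilon,\alpha}d^2/\ln d$. When $\epsilon\le\alpha^3$, it gives the following picture within that range.

| Sample size | Order of the worst-case error |
|---|---|
| $N\le d/\epsilon^{2/3}$ | $\sqrt{d/N}$, decreasing to $\epsilon^{1/3}$ |
| $d/\epsilon^{2/3}\le N\le\alpha^4d/\epsilon^2$ | $\sqrt\epsilon\,(N/d)^{1/4}$, increasing to $\alpha$ |
| $\alpha^4d/\epsilon^2\le N\le\alpha^2d/\epsilon^2$ | increasing from $\alpha$ to $\alpha\sqrt{\ln(1/\alpha)}$ |
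| $N\ge\alpha^2d/\epsilon^2$ | $\alpha\sqrt{\ln(1/\alpha)}$ |

At the customary sample size $N=d/\epsilon^2$, the estimator gains nothing from $\epsilon$ being smaller than $\alpha$.

The attack behind the lower bound only adds points. These points lie within distance $\sqrt d$ of $\mu^\star$ and average exactly to $\mu^\star$. The ordinary sample mean of the attacked data therefore has error $O(\sqrt{d/N})$, and the bias is created by the reweighting. Better optimization does not help, because the global minimizer is itself stationary.

The failure has a simple remedy that needs no knowledge of $\epsilon$. Let $u$ be the uniform weight vector.

**Theorem 1.3.** *Suppose $\alpha,\gamma\le c_0$ and $\theta\le c_0/\sqrt{\ln d}$. With high probability, for every $\epsilon\le\alpha/2$ and every $\epsilon$-corruption, every stationary point of $\|\Sigma_w\|_2+\|w-u\|_1$ on $\Delta_{N,\alpha}$ has $\|\mu_w-\mu^\star\|_2=O(\gamma+\epsilon\sqrt{\ln(1/\epsilon)})$.*

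Finally, the upper limit on $N$ in Theorem 1.2 is necessary up to logarithmic factors. For $N\gg d^2\ln d$, stationary points of (1) have error $O(\sqrt\epsilon+d\sqrt{\ln N/N})$ (Proposition 5.1).

### 1.2 Related Work

The landscape and algorithms of [CDGS20] were refined in [ZJS22, HLZ20], and the underlying conditions on the good samples in [DKP20]. Most recently, Oliveira, Rico and Thompson [ORT26] obtained optimal rates under general moment assumptions, with a budget slightly above $\epsilon$. These works give upper bounds in terms of the budget. In our setting the best of them is $O(\gamma+\alpha\sqrt{\ln(1/\alpha)})$. Theorem 1.2 improves this bound when $\epsilon$ is small and determines when it is attained.

One can adapt to an unknown $\epsilon$ by running an estimator with many budgets and comparing the outputs [DM22, JOR22]. The rate in Theorem 1.3 is therefore not new. The point of that theorem is that all stationary points of a single objective achieve it.

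In the attacks on outlier removal in [KSL22, CKS24], poisoned points evade the defense and then bias the result themselves. Our attack is closer to *swamping*, the classical term for outliers causing good observations to be rejected [BL94].

One of our tools, Lemma 3.2, rests on the fact that far fewer than $d^2$ free parameters can barely shrink the spectrum of a $d\times d$ random matrix. The same principle appears in average-case matrix discrepancy [KZ23, Mai24]. We also use a matrix form of the Bhatia–Davis inequality [BD00], a weighted form of the Gaussian comparison argument in [DS01], and the Nyström low-rank approximation.

### 1.3 Roadmap

Section 2 fixes notation and records coarse bounds. Section 3 proves the upper bound. Section 4 gives the attack and completes the proof of Theorem 1.2. Section 5 treats the penalized objective and large samples, and Section 6 lists open problems. Three random matrix lemmas are proved in Appendix B.

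## 2 Preliminaries and Background

**Notation.** We abbreviate Euclidean and spectral norms by $\|\cdot\|$ and write $A\bullet A'=\operatorname{tr}(A^\top A')$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The set of PSD matrices of trace one is $\Delta_{d\times d}$. For an orthogonal projector $P$, let $P^\perp=I-P$.

Unnumbered constants $c,C>0$ are universal and may change from line to line. Numbered constants are set in Appendix A. "With high probability" means with probability $1-\exp(-\Omega(d^{1/3}))$. If $\gamma,\theta\le c_0$, then $d$ is large and
$$N\le d^2,\qquad\theta\ge d^{-2/7},\qquad\gamma\theta=\sqrt{\ln N/(d\theta^{3/2})}\ge d^{-1/2}.\tag{2}$$

**Framework.** By translation we take $\mu^\star=0$. We assume that $\epsilon N$ is an integer and write $[N]=G\cup B$, where $|B|=\epsilon N$ and $X_i=Z_i$ on $G$. Let $Z$ be the matrix with columns $Z_i$, let $\bar Z=Zu$, and put
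$$M(p)=\sum_ip_iZ_iZ_i^\top,\qquad\lambda=(1+\gamma)^2+3\gamma\theta.$$
The vector $w_G$ agrees with $w$ on $G$ and vanishes on $B$. Every $w\in\Delta_{N,\alpha}$ has $\|w-u\|_1\le2\alpha$ and puts weight at most $2\epsilon$ on $B$.

**Stationarity.** We use the following definition.

**Definition 2.1.** A point $w\in\Delta_{N,\alpha}$ is *$\xi$-stationary* if there is $Y\in\Delta_{d\times d}$ such that, for all $w'\in\Delta_{N,\alpha}$,
$$f(w)-\xi\le\sum_iw_i'(X_i-\mu_w)^\top Y(X_i-\mu_w)=Y\bullet\Sigma_{w'}+(\mu_{w'}-\mu_w)^\top Y(\mu_{w'}-\mu_w).\tag{3}$$
We call $w$ *stationary* if this holds with $\xi=0$, and *approximately stationary* if it holds with $\xi=\gamma\theta$.

The right side of (3) is the linearization of $w'\mapsto Y\bullet\Sigma_{w'}$ at $w$. When $\xi=0$, taking $w'=w$ forces $Y\bullet\Sigma_w=f(w)$. Thus (3) is the usual subgradient condition, and every local minimizer satisfies it. The first-order stationary points defined in [CDGS20] are those for which $Y$ has rank one.

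**Background on the Good Samples.** Let $k\le\ell$. The singular values of a $k\times\ell$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt\ell$, except with probability $2e^{-t^2/2}$ [DS01]. We combine this with a union bound over subsets. For small $\gamma$, with probability $1-e^{-\Omega(d)}$,
$$\|M(u)-I\|\le C\gamma,\qquad\frac\gamma2\le\|\bar Z\|\le2\gamma,\qquad\|M(\mathbf 1_J/N)\|\le C\Big(\frac{|J|}N\ln\frac{eN}{|J|}+\gamma^2\Big)\ \ \forall J\subseteq[N].\tag{4}$$
In particular, $\|Z\delta\|^2\le2N\|\delta\|^2$ for every $\delta\in\mathbb R^N$.

Deleting $k$ rows of $Z$ and using interlacing gives $\lambda_{k+1}(M(u))\le(1+\sqrt{(d-k)/N}+\gamma\theta)^2$. Hence, if $\gamma,\theta\le c_0$, then with high probability
$$\lambda_{k+1}(M(u))\le\lambda-\gamma k/d\qquad(0\le k<d).\tag{5}$$

The next lemma is a version of the standard certificate argument of [DKK+16].

**Lemma 2.2.** *Assume (4), $\alpha,\gamma\le c_0$, and $\epsilon\le\alpha/2$.*

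*(a) Suppose $\|\delta\|_\infty\le1/N$, $\|\delta\|_1\le\beta$, and $N\|\delta\|^2\le\chi^2$, where $0<\beta\le\chi$. Put $\psi=\beta\ln(e\chi/\beta)+\gamma^2$. Then $\|M(|\delta|)\|\le C\psi$ and $\|Z\delta\|^2\le C\beta\psi$. For $\beta\le1$, one may always take $\chi=\sqrt\beta$.*

*(b) Let $w\in\Delta_{N,\alpha}$ and $m=\|\mu_w-\bar Z\|$. Suppose $f(w)\le1+C(\gamma+\epsilon+m^2)$, which holds whenever $w$ is $\gamma$-stationary. If (a) applies to $\delta=w_G-u$ with $\beta\ge\epsilon$, then $m^2\le C(\beta\psi+\epsilon\gamma)$. Moreover,*
$$m^2\le C\alpha\big(\alpha\ln(1/\alpha)+\gamma\big),\qquad m^2\le C\big(N\|w-u\|^2+\epsilon\big),\qquad f(w)\le2,\qquad\|\mu_w\|\le1.\tag{6}$$

*Proof.* (a) Let $\pi_s$ be the fraction of indices with $N|\delta_i|>s$. Integrating (4) over these level sets gives
$$\|M(|\delta|)\|\le C\gamma^2+C\int_0^1\pi_s\ln(e/\pi_s)\,ds.$$
Apply the inequality $\pi\ln(e/\pi)\le\pi z+e^{-z}$ with $z=\ln(\chi^2/\beta^2)+s\beta/\chi^2$. Since $\int\pi_s\,ds\le\beta$ and $\int2s\pi_s\,ds\le\chi^2$, the integral is at most $\beta\ln(\chi^2/\beta^2)+3\beta/2$. By Cauchy–Schwarz, $\|Z\delta\|^2\le\|\delta\|_1\|M(|\delta|)\|$.

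(b) The uniform distribution $w'$ on $G$ satisfies
$$\Sigma_{w'}\preceq M(u)/(1-\epsilon),\qquad\|\mu_{w'}-\bar Z\|^2\le4\epsilon,\qquad\|w'-u\|_1=2\epsilon.\tag{7}$$
Substituting it in (3) verifies the hypothesis for $\gamma$-stationary points.

Next, $\mu_w-\bar Z=Z\delta+\sum_{i\in B}w_iX_i$, and
$$\sum_{i\in B}w_iX_iX_i^\top=\Sigma_w+\mu_w\mu_w^\top-M(u)-M(\delta)\preceq C(\gamma+m^2+\psi)I.$$
By Cauchy–Schwarz, $\|\sum_Bw_iX_i\|^2\le C\epsilon(\gamma+m^2+\psi)$. Absorbing the term $C\epsilon m^2$ gives $m^2\le C(\beta\psi+\epsilon\gamma)$.

The choice $\beta=\chi^2=3\alpha$ yields the first, third and fourth bounds in (6). It also yields $\|\sum_Bw_iX_i\|^2\le C\epsilon$. The second bound then follows from $N\|\delta\|^2\le N\|w-u\|^2+\epsilon$. ∎

## 3 Structural Result: Few Outliers Cause Little Trimming

In this section we prove the upper bound.

**Theorem 3.1 (Error of any approximate stationary point).** *Suppose $\alpha,\gamma,\theta\le c_0$. With high probability, for every $\epsilon\le\alpha/2$, every $\epsilon$-corruption, and every approximately stationary $w$,*
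$$N\|w-u\|^2\le C(\epsilon/\gamma+\theta)\qquad\text{and}\qquad\|\mu_w-\bar Z\|\le C\,\Phi_\alpha(\epsilon/\gamma+\theta)+\gamma/4.$$

The ratio $\epsilon/\gamma$ has a simple explanation. Outliers can lower the objective by about $\epsilon$, because weight placed on them is taken from the good samples. Uneven weights on the good samples reduce the effective sample size, which raises the top eigenvalue by about $\gamma N\|w-u\|^2$. The optimizer accepts uneven weights as long as the saving covers this cost.

The first lemma quantifies the cost, uniformly over weights.

**Lemma 3.2 (Uneven weights raise the top eigenvalue).** *Suppose $\gamma,\theta\le c_0$. With high probability, for every probability vector $p$ with $\|p\|_\infty\le3/N$ and every $R\succeq0$,*
$$\lambda_1(M(p)-R)\ge\lambda+c\gamma N\|p-u\|^2-C\gamma\theta(1+\operatorname{tr}R).$$

This would suffice for global minimizers. For stationary points we must also handle the last term of (3), which could exceed the cost above by a factor $1/\gamma$. That term is large only if $Y$ has a large eigenvalue. In that case, trimming along the corresponding direction gives an extra decrease.

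**Lemma 3.3 (A large eigenvalue of $Y$ gives descent).** *There is a universal $c_1>0$ with the following property. Fix $\eta>0$, and suppose $\gamma,\theta\le c_0$, where $c_0$ is small enough in terms of $\eta$. With high probability, for every $Y\in\Delta_{d\times d}$ and $t\in[0,c_0]$, there is a probability vector $p$ with $\|p-u\|_\infty\le t/N$ and*
$$Y\bullet M(p)\le\lambda-c_1t\|Y\|+\eta\gamma t.$$

Both lemmas are proved in Appendix B. We first deduce the theorem from them.

*Proof of Theorem 3.1.* Let $m=\|\mu_w-\bar Z\|$ and $D^2=N\|w-u\|^2$.

We begin with a lower bound on $f(w)$. The probability vector $q=w_G/\|w_G\|_1$ has $\|q\|_\infty\le3/N$ and $N\|q-w\|^2\le C\epsilon$. Also, $\Sigma_w\succeq\|w_G\|_1M(q)-\mu_w\mu_w^\top$. Lemma 3.2 and (6) give
$$f(w)\ge\lambda+c\gamma D^2-C\epsilon-C\gamma\theta.\tag{8}$$

For an upper bound, take $Y$ from (3) and set $t=4m^2/c_1$. By (6), $t\le\alpha/2$. Take $p$ from Lemma 3.3 and let $w'=p_G/\|p_G\|_1$. This vector is feasible, because
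$$N\|w'\|_\infty\le\frac{1+t}{1-(1+t)\epsilon}\le\frac1{1-t-\epsilon}\le\frac1{1-\alpha}.$$
It satisfies $\Sigma_{w'}\preceq M(p)+C\epsilon I$ and $\|\mu_{w'}-\bar Z\|^2\le C(t^2+\epsilon)$. Therefore (3) gives
$$\begin{aligned}f(w)&\le\lambda+\|Y\|\,(2m^2+Ct^2-c_1t)+\eta\gamma t+C\epsilon+\gamma\theta\\&\le\lambda+C\eta\gamma m^2+C\epsilon+\gamma\theta.\end{aligned}\tag{9}$$
The last step uses $2m^2=c_1t/2$ and the fact that $t$ is small.

By (6), $m^2\le C(D^2+\epsilon)$. For small $\eta$, (8) and (9) thus imply $D^2\le Cx$, where $x=\epsilon/\gamma+\theta$. This is the first claim.

If $x\le\alpha^2$, then $m\le C\sqrt x\le C\Phi_\alpha(x)$. Otherwise, apply Lemma 2.2(b) with $\beta=3\alpha$ and $\chi^2=C\min\{x,\alpha\}$. This gives $m\le C\Phi_\alpha(x)+C\sqrt{\alpha\gamma}$. In this case $\alpha\le C\Phi_\alpha(x)$, so the second claim follows from the AM–GM inequality. ∎

## 4 Lower Bound: Few Outliers Can Steer Every Stationary Point

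In this section we show that the adversary can convert its saving of $\epsilon$ into bias at the rate allowed by Theorem 3.1.

**Theorem 4.1 (Steering attack).** *Assume the hypotheses of Theorem 1.2 and fix a unit vector $v$. Draw $n=(1-\epsilon)N$ good samples. With high probability, one can add $\epsilon N$ points, with mean $\mu^\star$ and each within distance $\sqrt d$ of $\mu^\star$, so that every approximately stationary $w$ satisfies*
$$v^\top(\mu_w-\mu^\star)=\Omega\big(\Phi_\alpha(\epsilon/\gamma)\big).$$

In the proof of Theorem 4.1, the symbols $Z,\bar Z,u,M,\gamma,\theta,\lambda$ refer to the $n$ good samples. This changes $\gamma$ and $\theta$ by less than a factor of two.

The adversary picks a biased weighting $u+a$ of the good samples. It then adds outliers whose weighted second moment imitates $\frac12(\Lambda I-M(u+a))$, for a suitable scalar $\Lambda$. Up to a multiple of the identity, these outliers act as *negative weights* $-\frac12(u+a)$ on the good samples. By Lemma 3.2, the optimizer wants the net weights to be uniform. It achieves this by adding $a/2$ to its own weights.

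The next lemma, proved in Appendix B, supplies $a$.

**Lemma 4.2 (A cheap biased weighting).** *Suppose $\gamma,\theta$ are small. Let $\tau\in(0,1]$ and $\pi\in(0,1/10]$, where $\pi n$ is an integer and $h^2:=\tau^2\pi\ge\theta$. Let $J$ index the $\pi n$ smallest values of $v^\top Z_i$, and put $a=\tau(\pi\mathbf 1-\mathbf 1_J)/n$. There is a universal $C_1$ such that, for $\Lambda=\lambda+C_1\gamma h^2$, with high probability*
$$\lambda_1(M(u+a))\le\Lambda,\qquad\lambda_2(M(u-a))\le\Lambda,\qquad v^\top Za\ge c\tau\pi\sqrt{\ln(1/\pi)},\qquad|v^\top\bar Z|\le\gamma\theta.$$

Let $x=\min\{\epsilon/\gamma,\alpha\}$ and $\tau=c_2\sqrt x$, where $c_2$ is a small constant. Let $\pi$ be $\frac1{10}\min\{1,\alpha/\sqrt x\}$, rounded down to a multiple of $1/n$. Then $\beta:=\tau\pi$ lies between $1/20$ and $1/10$ times $c_2\min\{\sqrt x,\alpha\}$. Since $h^2=\tau\beta$, for small $c_0$ we have
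$$\theta\le c_2^2\beta^2\le h^2\le c_2^2\epsilon/\gamma,\qquad\gamma h^4/\epsilon\le c_2^2\beta^2,\qquad\beta\sqrt{\ln(1/\pi)}\ge c\,c_2\,\Phi_\alpha(\epsilon/\gamma).\tag{10}$$

Let $\kappa=1/((1-\alpha)N)$ be the largest allowed weight, and let $\omega=\epsilon N\kappa\in[\epsilon,2\epsilon]$. The adversary's target mean and target objective value are
$$\mu^\circ=(1-\omega)\bar Z+\tfrac12Za,\qquad V=\tfrac12\Lambda+(\tfrac12-\omega)\lambda.$$
The outliers constructed in Section 4.1 satisfy the following two lemmas.

**Lemma 4.3 (Stationary points nearly reach the target value).** *Every approximately stationary $w$ has*
$$f(w)\le V+C\eta\gamma\|\mu_w-\mu^\circ\|^2+C\gamma\theta.$$

**Lemma 4.4 (The target value forces the target mean).** *Every $w\in\Delta_{N,\alpha}$ with $\|\mu_w\|\le1$ has*
$$f(w)\ge V+c\gamma\|\mu_w-\mu^\circ\|^2-C\gamma(\theta+\gamma h^4/\epsilon).$$

We prove these in Sections 4.2 and 4.3, after using them to finish the main argument.

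*Proof of Theorem 4.1.* The data are an $\epsilon$-corruption of $N$ Gaussian samples, so $\|\mu_w\|\le1$ by (6). For small $\eta$, Lemmas 4.3 and 4.4 together with (10) give $\|\mu_w-\mu^\circ\|\le Cc_2\beta$. By Lemma 4.2,
$$v^\top\mu_w\ge c\beta\sqrt{\ln(1/\pi)}-\gamma\theta-Cc_2\beta.$$
For small $c_2$ the first term dominates, and (10) completes the proof. ∎

*Proof of Theorem 1.2.* Write $\Phi=\Phi_\alpha(\epsilon/\gamma)$. Since $\theta\le\epsilon/\gamma$, Theorem 3.1 gives $\|\mu_w-\bar Z\|\le C\Phi+\gamma/4$. With (4), this proves the first part. It also shows that $\|\mu_w\|\ge\gamma/4-C\Phi$.

Now replace the last $\epsilon N$ samples by the points of Theorem 4.1. Then we also have $\|\mu_w\|=\Omega(\Phi)$. The two lower bounds together give $\|\mu_w\|=\Omega(\gamma+\Phi)$. ∎

### 4.1 Constructing the Outliers

Put $H=\lambda I-M(u)$ and $K=\Lambda I-M(u+a)$. Both are PSD, with $\|H\|\le C\gamma$ and $\|K\|\le2$.

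Lemma 4.2 and the bound $M(u-a)\preceq2M(u)$ give $M(u-a)\preceq\Lambda I+R$ for some $R\succeq0$ with $\operatorname{tr}R\le3$. Since $M(u+a)+M(u-a)=2M(u)$,
$$K\preceq2H+2C_1\gamma h^2I+R.\tag{11}$$

There may be fewer than $d$ outliers, so we replace $K$ by a low-rank matrix. Let $k=\lceil dh^2\rceil$, and let $P$ project onto the top $k$ eigenvectors of $M(u)$. By (5),
$$\gamma h^2P^\perp\preceq P^\perp HP^\perp\preceq H.$$
Let $\Pi$ project onto the range of $K^{1/2}P$, and define the Nyström approximation $K_0=K^{1/2}\Pi K^{1/2}$. It has rank at most $k$, and it satisfies $0\preceq K_0\preceq K$ and $(K-K_0)P=0$. Hence
$$K-K_0=P^\perp(K-K_0)P^\perp\preceq P^\perp KP^\perp\preceq(2+2C_1)H+P^\perp RP^\perp.$$
We combine this with (11), applied to $\rho K_0\preceq\rho K$. For every $\rho\in[0,1]$,
$$\tfrac12(1-\rho)K_0\succeq\tfrac12K-C_2H-C_1\rho\gamma h^2I-R',\tag{12}$$
where $C_2=2+C_1$, $R'\succeq0$, and $\operatorname{tr}R'\le3$.

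By (2) and (10), $\gamma k\ge\gamma\theta d\ge\sqrt d$. So (11) gives $\operatorname{tr}K_0\le\sum_{i\le k}\lambda_i(K)\le C\gamma k$. We also have
$$k/|B|\le2\gamma^2h^2/\epsilon\le2c_2^2\gamma.\tag{13}$$

Write $K_0=AA^\top$ with $A\in\mathbb R^{d\times k}$. We choose vectors $(y_j)_{j\in B}$ in $\mathbb R^k$ with mean zero, second moment $I$, and $\|Ay_j\|^2\le C\gamma k$. We also require that, for every $s\in[0,1]^B$ with average $\bar s$,
$$\Big\|\frac1{|B|}\sum_js_jy_jy_j^\top\Big\|\le C\big(\sqrt{\bar s}+k/|B|\big).\tag{14}$$

To see that such vectors exist, draw $|B|$ standard Gaussian vectors in $\mathbb R^k$. Subtract their empirical mean and multiply by the inverse square root of their empirical covariance. With probability close to one, the following hold.

- The original vectors satisfy (14), by Lemma 2.2(a).
- Their mean has squared norm $O(k/|B|)$, and their covariance is at least $I/2$ by (13). So (14) survives the normalization, and $\|y_j\|^2\le Ck$ for all $j$.
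- Each $y_j$ has a uniformly random direction. Concentration on the sphere gives $\|Ay_j\|^2\le C(\operatorname{tr}K_0+\|K_0\|\ln N)\le C\gamma k$ for all $j$.

The outliers are $X_j=(2\omega)^{-1/2}Ay_j$. They satisfy
$$\sum_{j\in B}X_j=0,\qquad\kappa\sum_{j\in B}X_jX_j^\top=\tfrac12K_0,\qquad\|X_j\|^2\le C\gamma k/\epsilon\le Cc_2^2d\le d.$$

### 4.2 Bounding the Objective at a Stationary Point

We compare $w$ with the adversary's intended solution, perturbed as in Lemma 3.3.

*Proof of Lemma 4.3.* Let $p$ be a probability vector on the good samples with $\|p-u\|_\infty\le t/n$, where $t\le\alpha/2$. Let $w(p)$ give weight $\kappa$ to each outlier and weights $\frac12(u+a)+(\frac12-\omega)p$ to the good samples. The latter weights are nonnegative and at most $(1-\omega+\alpha/2)/n\le\kappa$. So $w(p)$ is feasible.

We have $\mu_{w(u)}=\mu^\circ$ and $\|\mu_{w(p)}-\mu^\circ\|\le t$. Since $K_0\preceq K$,
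$$\Sigma_{w(p)}\preceq\tfrac12M(u+a)+(\tfrac12-\omega)M(p)+\tfrac12K_0\preceq\tfrac12\Lambda I+(\tfrac12-\omega)M(p).$$

Let $m=\|\mu_w-\mu^\circ\|$. Both $\mu_w$ and $\mu^\circ$ are within squared distance $C\alpha(\alpha\ln(1/\alpha)+\gamma)$ of the mean of the $N$ uncorrupted samples. For $\mu_w$ this is (6). For $\mu^\circ$ it follows from Lemma 2.2(a), applied to $w(u)_G-\mathbf 1/N$, because the outliers sum to zero. Hence $t:=12m^2/c_1$ is at most $\alpha/2$.

Take $Y$ from (3) and $p$ from Lemma 3.3. Substituting $w'=w(p)$ in (3) and using $\frac12-\omega\ge\frac13$ gives
$$f(w)\le V+\|Y\|\,(2m^2+2t^2-c_1t/3)+\eta\gamma t+C\gamma\theta.$$
The coefficient of $\|Y\|$ equals $2t^2-c_1t/6\le0$. The lemma follows. ∎

### 4.3 Bounding the Objective Away From the Target

The optimizer can leave the target by reweighting good samples or by discarding outliers. We show that it pays for both.

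*Proof of Lemma 4.4.* Write the weights of the outliers as $\kappa(1-s_j)$, where $s\in[0,1]^B$ has average $\bar s$. Write the weights of the good samples as
$$w_G=(1-\omega+\omega\bar s)u+\tfrac12a+\delta.$$
Then $\sum_i\delta_i=0$ and $\|\delta\|_\infty\le2/n$. Also,
$$\mu_w-\mu^\circ=\omega\bar s\bar Z+Z\delta-\kappa\sum_js_jX_j.$$
By Cauchy–Schwarz, the last term has squared norm at most $\omega\bar s\|K_0\|/2$. Therefore
$$\|\mu_w-\mu^\circ\|^2\le C(n\|\delta\|^2+\epsilon\bar s).\tag{15}$$

Let $\rho\in[0,1]$ be the left side of (14). Then $\sum_Bw_jX_jX_j^\top\succeq\frac12(1-\rho)K_0$. We apply (12) and expand $K$ and $H$. The terms involving $a$ cancel, leaving
$$\Sigma_w\succeq\big(\tfrac12\Lambda-C_2\lambda-C_1\rho\gamma h^2\big)I+S\,M(u+\delta/S)-R'-\mu_w\mu_w^\top,$$
where $S=C_2+\frac12-\omega+\omega\bar s\in[2,C]$.

The vector $u+\delta/S$ is a probability vector with entries at most $2/n$. Lemma 3.2 and the bound $\omega\lambda\ge\epsilon$ give
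$$f(w)\ge V+\epsilon\bar s+c\gamma n\|\delta\|^2-C_1\rho\gamma h^2-C\gamma\theta.$$
By (13), (14) and the AM–GM inequality,
$$C_1\rho\gamma h^2\le C\gamma h^2\big(\sqrt{\bar s}+\gamma^2h^2/\epsilon\big)\le\tfrac12\epsilon\bar s+C\gamma^2h^4/\epsilon.$$
Combining the last two displays with (15) proves the lemma. ∎

## 5 Positive Results: A Penalty or a Much Larger Sample

The attack works because uneven weights are cheap. Theorem 1.3 charges for them directly. Since the penalty is convex, a stationary point of the penalized objective satisfies (3) with $\xi=0$, after adding $\|w-u\|_1$ on the left and $\|w'-u\|_1$ on the right.

*Proof of Theorem 1.3.* Let $m=\|\mu_w-\bar Z\|$. Taking $w'$ uniform on $G$ and using (5) and (7) gives
$$f(w)+\|w-u\|_1\le\lambda+C\epsilon+2m^2.$$
So Lemma 2.2(b) applies to $w$. The bound (8) applies as well, since its proof used stationarity only through (6). Put $\beta=\|w-u\|_1+\epsilon+\gamma\theta$. It follows that $\beta\le C(\epsilon+\gamma\theta)+2m^2$.

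Since $\beta\le3\alpha+\gamma\theta$ is small, Lemma 2.2(b) gives
$$m^2\le C\big(\beta^2\ln(e/\beta)+\beta\gamma^2+\epsilon\gamma\big)\le\beta/4.$$
Hence $\beta\le C(\epsilon+\gamma\theta)$. Substituting this back and using (2),
$$m\le C\big(\epsilon\sqrt{\ln(1/\epsilon)}+\gamma\theta\sqrt{\ln d}+\gamma\big).$$
The theorem follows from $\theta\sqrt{\ln d}\le1$ and $\|\bar Z\|\le2\gamma$. ∎

Without a penalty, the attack loses its power when $N$ is much larger than $d^2$. The reason is the bimodal subgradient property of [CDGS20]: the discarded samples are cut out by a quadric, which has only $O(d^2)$ parameters.

**Proposition 5.1.** *Let $\zeta=d\sqrt{\ln N/N}$, and suppose $\alpha,\zeta,1/d\le c_0$. With probability at least $0.9$, for every $\epsilon\le\alpha/2$ and every $\epsilon$-corruption, every stationary point of (1) has $\|\mu_w-\mu^\star\|=O(\sqrt\epsilon+\zeta)$.*

*Proof.* Sets $E$ defined by one quadratic inequality cut $N$ points in at most $N^{Cd^2}$ ways, by the Sauer–Shelah lemma. We apply symmetrization, a union bound over these cuts and a net of the sphere, and Markov's inequality. With probability $0.95$, the averages of $\mathbf 1_E(Z_i)$ and $\mathbf 1_E(Z_i)Z_i$ are then within $C\zeta$ of their expectations, for all such $E$. Almost surely, no quadric contains more than $Cd^2$ of the $Z_i$. We assume these events and (4).

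Let $\nu=\mu_w$ and $\kappa=1/((1-\alpha)N)$. The point $w$ minimizes the linear function of $w'$ in (3). So there is a set $E=\{z:(z-\nu)^\top Y(z-\nu)<t\}$ such that $w_i=\kappa\mathbf 1_E(Z_i)$ for all but $Cd^2$ indices $i\in G$.

We have $\sum_iw_i(X_i-\nu)=0$, and the outliers contribute at most $\sqrt{2\epsilon f(w)}$ in norm to this sum. Apply $\|Z\delta\|^2\le2N\|\delta\|^2$ to the remaining discrepancy, which involves at most $\epsilon N+Cd^2$ indices. With (6) and the uniform bounds above, we get, for $z\sim\mathcal N(0,I)$ and $y=z-\nu$,
$$\|\mathbb E[\mathbf 1_E(z)\,y]\|\le C(\sqrt\epsilon+\zeta),\qquad\Pr[z\notin E]\le C(\alpha+\zeta).$$

The event $z\in E$ depends only on the pair $\{y,-y\}$. Given this pair, the mean of $y$ is $-y\tanh(\nu^\top y)$. Hence
$$|\mathbb E[\mathbf 1_{E^c}(z)\,\nu^\top y]|\le\mathbb E[\mathbf 1_{E^c}(z)(\nu^\top y)^2]\le C\|\nu\|^2\sqrt{\Pr[z\notin E]}\le\|\nu\|^2/2.$$
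Since $\mathbb E[\nu^\top y]=-\|\nu\|^2$, we conclude that $\|\nu\|/2\le\|\mathbb E[\mathbf 1_E(z)\,y]\|$. ∎

## 6 Discussion

The guarantee of [CDGS20] needs only that the objective fall below a threshold. Our results show that pushing it lower can be harmful: an adversary can use a small decrease in the objective to direct the entire unused budget.

Several questions remain open. Our lower bound concerns stationary points, so it does not cover runs that are stopped early. It also does not cover the softmax objective of [CDGS20]. The attack inspects the good samples, and we do not know the worst-case error against an oblivious adversary. Finally, we have no matching bounds when $\theta$ exceeds the limit in Theorem 1.2, which includes the transition at $N\asymp d^2$. We did not try to optimize the exponent $2/7$.

## A Setting the Constants

The constants $c_1,C_1,C_2$ and all unnumbered constants are independent of $\eta$, $c_2$ and $c_0$. We choose these last three in order.

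1. We choose $\eta$ small enough to absorb the terms containing it in (9) and Lemma 4.3.
2. We choose $c_2$ small enough for the construction in Section 4.1 and the last step in the proof of Theorem 4.1.
3. We choose $c_0$ small in terms of both. In particular, we take $c_0\ll c_2^4$, as needed in (10). We also require that Lemmas 3.2, 3.3 and 4.2 hold whenever $\gamma,\theta\le2c_0$, so that they apply to the $n$ samples of Section 4.

## B Missing Proofs from Sections 3 and 4

We use Gaussian concentration, the Bernstein and Hanson–Wright inequalities, and volumetric bounds on nets in their standard forms [Ver18].

### B.1 Proof of Lemma 3.2

Let $r=\lceil d\theta^{3/2}\rceil$, and let $L(A)$ be the average of the top $r$ eigenvalues of $A$. By Ky Fan's principle, $rL(A)$ is the maximum of $P\bullet A$ over rank-$r$ projectors $P$. Hence
$$\lambda_1(M(p)-R)\ge L(M(p))-\operatorname{tr}R/r.$$
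By (2), $1/r\le\gamma\theta$. It therefore suffices to bound $L(M(p))$ from below.

**Step 1: Uniform weights.** The eigenvalues of $ZZ^\top$ are distributed as those of $DD^\top$, where $D$ is lower bidiagonal with independent entries $D_{jj}\sim\chi_{N-j+1}$ and $D_{j+1,j}\sim\chi_{d-j}$ [DE02].

Let $\ell=\lceil(d/r)^{1/3}\rceil$ and $k=r\ell\le C\theta d$. Consider the tridiagonal matrix $\mathbb E[DD^\top]$ on the indices $2,\dots,k+1$. Its diagonal entries are at least $N+d-2k$. Since $\mathbb E\chi_j\ge\sqrt{j-1}$, the entries next to the diagonal are at least $\sqrt{Nd}\,(1-(k+1)/d)$.

Split these indices into $r$ intervals of length $\ell$. On each interval, take the nonnegative unit top eigenvector $z$ of the path. It has $\sum_jz_jz_{j+1}\ge1-C/\ell^2\ge1-C\theta$. Testing on these $r$ orthonormal vectors gives
$$\mathbb E\,L(M(u))\ge\lambda-C\gamma\theta.\tag{16}$$

**Step 2: A deterministic inequality.** Let $A$ be symmetric, let $W=\lambda_1(A)-\lambda_d(A)$, and let $P$ be a rank-$r$ projector. We claim that
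$$\|P^\perp AP\|_F^2\le W\,\big(rL(A)-P\bullet A\big).\tag{17}$$
Both sides are unchanged by adding a multiple of $I$ to $A$, so assume $\lambda_r(A)=0$. Split $A=A_+-A_-$ into its positive and negative parts. Then
$$rL(A)-P\bullet A=P^\perp\bullet A_++P\bullet A_-,\qquad W=\|A_+\|+\|A_-\|.$$
We also have $\|P^\perp A_+P\|_F^2\le\|A_+\|(P^\perp\bullet A_+)$ and $\|P^\perp A_-P\|_F^2\le\|A_-\|(P\bullet A_-)$. The triangle and Cauchy–Schwarz inequalities now give (17).

**Step 3: Fixed weights.** Fix $p=u+\delta$. We apply (17) to $A=M(p)$, with $P$ the projector onto the top $r$ eigenvectors of $M(u)$. By exchangeability, $\mathbb E[P\bullet M(p)]=r\,\mathbb EL(M(u))$.

The matrices $F_i=P^\perp Z_iZ_i^\top P$ are exchangeable and sum to zero. Thus $\mathbb E[F_i\bullet F_j]=-\mathbb E\|F_1\|_F^2/(N-1)$ for $i\ne j$. For $Q=\|P^\perp M(p)P\|_F^2=\|\sum_i\delta_iF_i\|_F^2$, this gives
$$\mathbb EQ=\tfrac N{N-1}\|\delta\|^2\,\mathbb E\big[\|PZ_1\|^2\|P^\perp Z_1\|^2\big].$$

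Let $s_j$ be the singular values of $Z$. Its right singular vectors $v_j$ form a uniformly random orthonormal frame, independent of the $s_j$. We have $\|PZ_1\|^2=\sum_{j\le r}s_j^2v_{j1}^2$, and similarly for $P^\perp$. Also, $\mathbb E[v_{j1}^2v_{l1}^2]=1/(N(N+2))$ for $j\ne l$. Therefore
$$\mathbb EQ\ge\|\delta\|^2\,\frac{r(d-r)\,\mathbb Es_d^4}{N(N+2)}\ge\frac{rd}4\|\delta\|^2.$$

By Bernstein's inequality and a net of the sphere, $W\le2\|M(p)-I\|\le C\gamma$ except with probability $2e^{-d}$. Since $Q\le\|\delta\|^2\sum_i\|Z_i\|^4$, the exceptional event contributes at most $C\|\delta\|^2Nd^2e^{-d/2}\le rd\|\delta\|^2/8$ to $\mathbb EQ$. Now (16), (17) and the identity $d/\gamma=\gamma N$ give
$$\mathbb EL(M(p))\ge\lambda+c\gamma N\|\delta\|^2-C\gamma\theta.$$

**Step 4: All weights.** The quantity $\sqrt{L(M(p))}$ is the maximum of $\|P'Z\operatorname{diag}(p)^{1/2}\|_F/\sqrt r$ over rank-$r$ projectors $P'$. It is therefore $\sqrt{3/(Nr)}$-Lipschitz in $Z$. Also, $\mathbb EL(M(p))\le C$. By Gaussian concentration and (2),
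$$L(M(p))\ge\mathbb EL(M(p))-C\sqrt{\ln N/r}\ge\mathbb EL(M(p))-C\gamma\theta,$$
except with probability $N^{-3N}$.

The admissible vectors $p$ have an $N^{-2}$-net in $\ell_\infty$ of size at most $(3N)^N$. Moving to the nearest net point changes $L(M(p))$ and $N\|p-u\|^2$ by at most $C/N\le C\gamma\theta$. A union bound completes the proof. ∎

### B.2 Proof of Lemma 3.3

We first separate the samples from their second moment $M=M(u)$. By rotation invariance, $M^{-1/2}Z$ is independent of $M$. Let $M'$ be an independent copy of $M$, and put $T=M^{1/2}(M')^{-1/2}$. Then $Z'=T^{-1}Z$ is a standard Gaussian matrix independent of $M$. With high probability, $\|T-I\|\le C\gamma$.

Let $j$ be a large integer depending only on $\eta$, and let $k=\lceil d/j\rceil$. Condition on $M$, and let $P$ project onto its top $k$ eigenvectors.

**One direction.** Fix a unit vector $v$ and write $Z_i'=g_iv+y_i$ with $y_i\perp v$. Set $\sigma_i=1$ for the $\lfloor N/2\rfloor$ largest values of $g_i^2$, set $\sigma_i=-1$ for the $\lfloor N/2\rfloor$ smallest, and set $\sigma_i=0$ otherwise. Then
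$$\frac1N\sum_i\sigma_iZ_i'Z_i'^\top=\beta vv^\top+vb^\top+bv^\top+E,$$
where $\beta=\frac1N\sum\sigma_ig_i^2$, $b=\frac1N\sum\sigma_ig_iy_i$, and $E=\frac1N\sum\sigma_iy_iy_i^\top$. We claim that, except with probability $Ce^{-2d}$,
$$\beta\ge c,\qquad\|b\|\le C\gamma,\qquad\|E\|\le C\gamma,\qquad\sum_{l\le j}s_l(PEP)\le C\sqrt j\,\gamma,\tag{18}$$
where $s_l$ denotes the $l$-th largest singular value.

The first bound follows from $\beta\ge\frac1N\sum_{i\le N/2}|g_{2i}^2-g_{2i-1}^2|$ and Bernstein's inequality. For the others, condition on $g$. Then $b$ is a centered Gaussian vector with covariance at most $\|g\|^2I/N^2$, which gives the second bound. The matrix $E$ is centered because $\sum\sigma_i=0$, so Bernstein's inequality and a net give the third.

The last quantity in (18) is the maximum of $\operatorname{tr}(U^\top EU')$ over $d\times j$ contractions $U,U'$ with range inside that of $P$. Restricting $U$ and $U'$ to a $1/4$-net in spectral norm loses at most a factor of two, and leaves at most $9^{2kj}\le9^{4d}$ pairs. For each pair, the trace is a centered Gaussian quadratic form with spectral norm at most $1/N$ and squared Frobenius norm at most $j/N$. The Hanson–Wright inequality and a union bound prove the claim.

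**All directions.** With high probability, (18) holds for all $v$ in a $1/2$-net of the sphere of size at most $5^d$. Given $Y$, let $v$ be the net point nearest to a top eigenvector of $T^\top YT$. Then $v^\top T^\top YTv\ge\|Y\|/4$. Put $q=Y\bullet P^\perp$.

The trace inequality of von Neumann and (18) give
$$|Y\bullet PEP|\le C\gamma\big(\sqrt j\,\|Y\|+1/\sqrt j\big).$$
Since $E-PEP=P^\perp E+PEP^\perp$, Cauchy–Schwarz gives $|Y\bullet(E-PEP)|\le C\gamma\sqrt q$. The terms involving $b$ contribute at most $C\gamma\|Y\|$. Conjugating $vb^\top+bv^\top+E$ by $T$ changes it by at most $C\gamma^2$ in norm. Altogether,
$$Y\bullet M(\sigma/N)\ge(c-C\sqrt j\,\gamma)\|Y\|-C\gamma\big(\sqrt q+\gamma+1/\sqrt j\big).$$

By (5), $Y\bullet M\le\lambda-\gamma q/j$. Set $p=u-t\sigma/N$. Using $Ct\sqrt q-q/j\le C^2jt^2$, we obtain
$$Y\bullet M(p)\le\lambda-(c-C\sqrt j\,\gamma)\,t\|Y\|+C\gamma t\big(jt+\gamma+1/\sqrt j\big).$$
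Take $c_1=c/2$. Choosing $j$ large in terms of $\eta$, and then $c_0$ small in terms of $j$, proves the lemma. ∎

### B.3 Proof of Lemma 4.2

**The shift in the mean.** Let $g_i=v^\top Z_i$. With high probability, $|\frac1n\sum g_i|\le\gamma\theta$ and $|\frac1n\sum g_i^2-1|\le\gamma\theta$.

Define $q$ by $\Pr[g_1\le-q]=3\pi/2$. Since $\pi\le1/10$, we have $q\ge1$ and $q\ge c\sqrt{\ln(1/\pi)}$. Since $\pi\ge\theta$, a Chernoff bound shows that, with high probability, $g_i\le-q$ for all $i\in J$. Hence $v^\top Za\ge\tau\pi(q-\gamma\theta)$. This proves the last two claims. We condition on such a vector $g$.

**A Gaussian comparison.** Let $Z^\perp$ be the component of $Z$ orthogonal to $v$. It is a $(d-1)\times n$ standard Gaussian matrix independent of $g$. Put $s_i=na_i\in[-1,1]$, so that $\sum s_i=0$ and $\frac1n\sum s_i^2\le h^2$. For a unit vector $z\in\mathbb R^n$, let $b_i=\sqrt{(1+s_i)/n}\,z_i$. Then
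$$\sqrt{\lambda_1(M(u+a))}=\max\big(\cos\phi\ g^\top b+\sin\phi\ y^\top Z^\perp b\big),$$
where the maximum is over unit vectors $y,z$ and angles $\phi$ with $\sin\phi\ge0$.

We use the Sudakov–Fernique inequality [Cha05]: of two Gaussian processes with equal means, the one with larger mean squared increments has the larger expected supremum. For unit vectors $y,y'$ and arbitrary $b,b'$,
$$\begin{aligned}&\big\|\,\|b\|y-\|b'\|y'\big\|^2+\|b-b'\|^2-\|yb^\top-y'b'^\top\|_F^2\\&\qquad=(\|b\|-\|b'\|)^2+2(1-y^\top y')(\|b\|\|b'\|-b^\top b')\ge0.\end{aligned}$$
Apply this with $b\sin\phi$ in place of $b$. It allows us to replace $y^\top Z^\perp b$ by $\|b\|\,y^\top g''+b^\top g'$, where $g'\in\mathbb R^n$ and $g''\in\mathbb R^{d-1}$ are independent standard Gaussian vectors. The new process is at most $\|b\|\|g''\|+\hat g^\top b$, where $\hat g=g\cos\phi+g'\sin\phi$.

Put $\ell_i=(1+s_i)/(1-\gamma s_i)\in[0,3]$. By the AM–GM inequality,
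$$\|b\|\|g''\|\le\frac{\|g''\|^2}{2\gamma n}+\frac\gamma2\sum_i(1+s_i)z_i^2,\qquad\hat g_ib_i\le\frac{\ell_i\hat g_i^2}{2n}+\frac{1-\gamma s_i}2z_i^2.$$
When we add these bounds, the terms $s_iz_i^2$ cancel. Thus
$$\mathbb E\sqrt{\lambda_1(M(u+a))}\le\gamma+\tfrac12+\tfrac12\mathbb E\lambda_1(\Gamma),\qquad\text{where }\ \Gamma=\frac1n\sum_i\ell_i\binom{g_i}{g_i'}\binom{g_i}{g_i'}^{\!\top}.$$

**Bounding $\Gamma$.** The identity
$$\ell_i=1+(1+\gamma)s_i+\frac{\gamma(1+\gamma)s_i^2}{1-\gamma s_i}$$
gives $\frac1n\sum\ell_i\le1+2\gamma h^2$. The coefficients $\ell_i$ take two values, and the smaller one occurs on $J$, where $g_i^2\ge1$. Therefore $\frac1n\sum\ell_i(g_i^2-1)\le3\gamma\theta$.

So $\mathbb E\Gamma$ is diagonal with entries at most $1+C\gamma h^2$. Also, $\mathbb E\|\Gamma-\mathbb E\Gamma\|\le C/\sqrt n\le C\gamma\theta$. We conclude that
$$\mathbb E\sqrt{\lambda_1(M(u+a))}\le1+\gamma+C\gamma h^2.$$
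The square root is a $\sqrt{2/n}$-Lipschitz function of $Z^\perp$. With high probability, it exceeds its mean by at most $\gamma\theta\le\gamma h^2$. Squaring proves the first claim.

For the second claim, repeat the argument with $s_i=-na_i$ and $\sin\phi=1$. Only the lower right entry of $\Gamma$ then appears. This shows that the compression of $M(u-a)$ to $v^\perp$ has norm at most $\Lambda$. By interlacing, $\lambda_2(M(u-a))\le\Lambda$. ∎
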